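# A Decidability Dichotomy for Bifoliate Tree Kernel Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bifoliate tree kernel $\mathbf K_q$ compares unordered labeled trees by their subtrees with $q$ nodes and at most two leaves. In this paper, we ask whether one can decide if a given classifier based on this kernel assigns some tree to the negative class. First, we show that this is decidable for every single size $q$. Then, we settle the problem for every finite sum $\sum_{q\in D}\mathbf K_q$. On trees of unrestricted depth and degree, it is undecidable if and only if $D$ contains sizes $p<q$ with $p\ge3$ and $q\ge5$, and one fixed alphabet suffices for undecidability. Next, we show that, for all sizes, the infimum of a classifier over the trees of a given bounded depth and arbitrary degree is computable. Finally, we observe that subtrees with three leaves make the problem undecidable at depth two, when the alphabet is part of the input.

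## 1 Introduction

A *tree kernel* maps a rooted labeled tree to a vector of frequencies of substructures. A support vector machine (SVM) then outputs an affine function $f$ of this vector, and classifies a tree $T$ by the sign of $f(T)$.

In this paper, we consider the most basic verification problem for such a classifier: *is there a tree $T$ with $f(T)<0$?* Equivalently, we ask whether a linear inequality between the frequencies holds in all trees. Applied to a difference of two classifiers, this asks whether one of them always scores at least as high as the other.

For unordered trees, the kernel counting all common subtrees is #P-complete [8]. Kuboyama, Hirata and Aoki-Kinoshita [9] avoided this difficulty by counting only *bifoliate $q$-grams*, which are subtrees with $q$ nodes and at most two leaves. Their two experiments on glycans were best served by $q=5$ and $q=3$, and they left the choice of $q$ for future work. The simplest way to avoid the choice is to add the kernels of several sizes. We show that this changes the nature of the model: verification is decidable for $\mathbf K_3$ and for $\mathbf K_5$, but not for $\mathbf K_3+\mathbf K_5$.

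Verification has been studied for SVMs on numerical vectors [14] and for graph neural networks [1,10]. Linear inequalities between pattern counts are undecidable when the host is an arbitrary database or graph, as shown by Ioannidis and Ramakrishnan [7] and by Hatami and Norin [6]; see also [16]. The proofs in [6,7] encode Hilbert's tenth problem. Bubeck and Linial [2] studied inequalities between subtree densities of unlabeled trees.

On the other hand, a bifoliate classifier is only quadratic in the multiplicities of the leaves, and a single quadratic inequality over $\mathbb N$ is decidable by the theorem of Del Pia, Dey and Molinaro [3]. That theorem covers trees of depth one. Already at depth two, a classifier contains an unbounded number of coupled and possibly indefinite quadratic forms. To our knowledge, its verification has not been studied.

Our contributions are as follows:

1. We determine all finite sets of sizes for which verification is decidable (Theorems 1 and 2).
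2. We prove that the infimum of every bifoliate classifier over the trees of bounded depth is computable (Theorem 3). This extends the decidability of integer quadratic minimization over $\mathbb N^d$ to hierarchies with unboundedly many variables.
3. We show that "two leaves" cannot be replaced by "three leaves" in (2), even at depth two (Proposition 2).

These results concern decidability, and our algorithms are not efficient. Undecidability needs both the depth and the degree to be unbounded, so it does not apply to glycans themselves.

This paper is organized as follows. Section 2 introduces bifoliate classifiers. Sections 3 and 4 treat the decidable and the undecidable sets of sizes, respectively. Section 5 treats trees of bounded depth, and Section 6 concludes the paper.

## 2 Bifoliate Classifiers

All trees are finite, rooted, unordered and labeled by a finite alphabet $\Sigma$. The root has depth $0$, the *degree* of a node is its number of children, and $T_v$ consists of $v$ and its descendants. For a vector $x$, we denote its $\ell_1$-norm by $|x|$. A symmetric matrix $M$ is *copositive* if $x^\top Mx\ge0$ for all $x\ge0$.

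An *occurrence* of $P$ in $T$ is a connected set of nodes which, rooted at its top node, is isomorphic to $P$. We denote the number of occurrences by $occ(P,T)$. Counting injective matchings instead would only rescale each feature.

**Definition 1 (cf. [9]).** A *gram* is a tree with at most two leaves, and a *$q$-gram* is a gram with $q$ nodes. The *bifoliate tree kernel* is
$$\mathbf K_q(T,T')=\sum_{P:\ q\text{-gram}}occ(P,T)\,occ(P,T').$$
For a finite set $D$ of positive integers, we set $\mathbf K_D=\sum_{q\in D}\mathbf K_q$.

A gram with one leaf is a *path*. Any other gram has one node with two children, called its *branch*. It has a possibly empty *stem* above the branch, and two *arms* with $i\ge j\ge1$ nodes below it. We call it an *$(i,j)$-gram*. It is a *fork* if $i=1$, and it is *wide* if $i\ge2$.

**Definition 2.** A *$D$-classifier* is a function
$$f(T)=b+\sum_Pw(P)\,occ(P,T),$$
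where $P$ ranges over the grams with size in $D$, and $b$ and the *weights* $w(P)$ are integers. A *witness* is a tree $T$ with $f(T)<0$. The problem $\mathrm{Neg}(D)$ is to decide, given $\Sigma$ and $f$, whether a witness exists.

**Proposition 1.** *Up to positive factors, the $D$-classifiers are exactly the functions $b+\sum_i\alpha_i\mathbf K_D(T_i,\cdot)$ with rational coefficients.*

*Proof.* One inclusion follows by expanding the kernel. For the other, order the grams with size in $D$ by size. The matrix $(occ(P,P'))$ is triangular with unit diagonal. Hence, the functions $\mathbf K_D(P',\cdot)$ span all the functions $occ(P,\cdot)$. □

**Example 1.** Suppose that a node has $x$ children with one label and $y$ children with another. In
$$(x-y)^2=2\tbinom x2+2\tbinom y2-2xy+x+y,$$
the first three terms count $3$-grams and the last two count $2$-grams. A $2$-gram can be replaced by its extension to a $3$-gram, but only if the node has a parent. At the root, the $3$-grams alone give $(x-y)^2-x-y$, which is unbounded below. This effect near the root is the source of the dichotomy.

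## 3 Deciding the Existence of a Witness

In this section, we assume that $D\subseteq\{1,2,3,4\}$ or $D\subseteq\{1,2,q\}$, where $q=\max D$. First, we restrict the signs of the weights.

**Lemma 1.** *If a wide gram $P$ has negative weight, then $f$ is unbounded below.*

*Proof.* Let $P$ be an $(i,j)$-gram. Let $u$ and $u'$ be the leaves of its arms with $i$ and $j$ nodes, respectively.

Suppose that $D\subseteq\{1,2,q\}$, so that $P$ has $q$ nodes. Replace $u'$ by $x$ sibling copies and $u$ by $y$ sibling copies. An occurrence of a gram containing two copies of $u'$ has at most $q-i+1<q$ nodes. The number of those containing two copies of $u$ does not depend on $x$. The remaining occurrences with $q$ nodes are $xy$ occurrences of $P$. Hence, the value of $f$ is $w(P)xy+\alpha x+g(y)$ for a constant $\alpha$ and a function $g$. We fix $y$ with $w(P)y+\alpha<0$ and let $x\to\infty$.

Suppose that $D\subseteq\{1,2,3,4\}$, so that $P$ is a $(2,1)$-gram without a stem. Give its root $kt$ copies of $u'$ and $k^2$ copies of the parent of $u$, and give each of the latter $t$ copies of $u$. No gram with at most four nodes contains copies of $u$ with different parents. Hence, $f$ is a quadratic polynomial in $t$ with leading coefficient $w(P)k^3+O(k^2)$. This is negative for large $k$. □

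Let $S$ be a labeled path with at most $q$ nodes and lowest node $v$. Attach two leaves labeled $a$ and $a'$ to $v$, and let $M_{aa'}$ be the total weight of the occurrences containing both. This defines a symmetric matrix $M=M(S)$. Attaching $ty_a$ leaves labeled $a$, for every $a$, gives the value $\frac12t^2y^\top My+O(t)$. Thus, $f$ is unbounded below unless every $M(S)$ is copositive.

**Lemma 2.** *Suppose that all wide grams have nonnegative weights and all $M(S)$ are copositive. Then, we can compute $\Delta$ such that every witness with the fewest nodes has degree at most $\Delta$.*

*Proof.* Let $M=M(S)$ and $\emptyset\ne I\subseteq\Sigma$. A minimizer $x$ of $x^\top Mx$ over the probability vectors supported in $I$ satisfies $(Mx)_a\ge x^\top Mx\ge0$ for $a\in I$. Hence, we can compute a nonzero integer vector $r\ge0$ supported in $I$ with $(Mr)_a\ge0$ for all $a\in I$.

Let $\rho$ bound all these $|r|$, let $\mu\ge1$ bound all $|M_{aa'}|$, and let $\beta$ bound all $|f(S)|$. With $\sigma=|\Sigma|$ and $C=\beta+\mu$, we set
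$$k_0=0,\qquad k_{j+1}=\sigma\rho\mu k_j+(\beta+1)\rho(C+1)+1,\qquad\Delta=\sigma k_{\sigma+1}.$$

Suppose that a smallest witness $T$ has a node $v$ of degree greater than $\Delta$. Let $S$ consist of $v$ and its nearest $q-1$ ancestors, or all of them if there are fewer, and let $M=M(S)$. Let $n_a$ be the number of children of $v$ labeled $a$.

For a set $R$ of children of $v$, let $S[R]$ be $S$ together with the subtrees $T_c$ for $c\in R$, and let $\gamma(R)=f(S[R])-f(S)$. A gram meets at most two of these subtrees, so
$$\gamma(R)=\sum_{c\in R}\gamma(\{c\})+\sum_{\{c,c'\}\subseteq R}(M_{l(c)l(c')}+\nu_{cc'}). \tag{1}$$
Here, $l$ is the label, and $\nu_{cc'}\ge0$ is the total weight of the wide occurrences meeting both $T_c$ and $T_{c'}$.

By minimality, deleting the subtrees of a nonempty set $R$ increases $f$ by at least $1$. Consider a deleted occurrence that is not counted by (1) for the set of all children. It has its branch strictly above $v$, so it is wide and has nonnegative weight. Therefore,
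$$\gamma(R)+\sum_{c\in R,\ c'\notin R}(M_{l(c)l(c')}+\nu_{cc'})\le-1. \tag{2}$$
Since $S[\{c\}]$ is smaller than $T$, it is not a witness, and $\gamma(\{c\})\ge-\beta$. With $\nu_c=\sum_{c'\ne c}\nu_{cc'}$, inequality (2) for $R=\{c\}$ gives
$$(Mn)_{l(c)}+\nu_c\le C. \tag{3}$$

Choose $j\le\sigma$ such that no $n_a$ lies strictly between $k_j$ and $k_{j+1}$. The set $I=\{a\mid n_a\ge k_{j+1}\}$ is nonempty. Let $r$ be the vector for $M$ and $I$. By (3),
$$\rho C\ \ge\ r^\top Mn\ \ge\ \sum_{a\in I}(Mr)_an_a-\sigma\rho\mu k_j .$$
The choice of $k_{j+1}$ forces $(Mr)_a=0$ for all $a\in I$. Thus, $r^\top Mr=0$. Copositivity then gives $Mr\ge0$, and so $r^\top Mn\ge0$.

We call $R$ a *group* if it has exactly $r_a$ members labeled $a$ for every $a$. For a group, (2) gives $\gamma(R)\le-1$, because $r^\top M(n-r)\ge0$. Also, summing (3) over $R$ gives $\sum_{c\in R}\nu_c\le\rho C$. Hence, at most $\rho C$ children $c'$ satisfy $\nu_{cc'}>0$ for some $c\in R$.

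We can therefore greedily choose $\beta+1$ disjoint groups such that $\nu$ vanishes between different groups. For their union $R^*$, equation (1) and $r^\top Mr=0$ yield
$$f(S[R^*])\le\beta-(\beta+1)<0.$$
Since $|R^*|\le(\beta+1)\rho<k_{j+1}$, this is a smaller witness, a contradiction. □

**Theorem 1.** *If $D\subseteq\{1,2,3,4\}$ or $D\subseteq\{1,2,q\}$ for some $q$, then $\mathrm{Neg}(D)$ is decidable. In particular, it is decidable for every kernel $\mathbf K_q$.*

*Proof.* The hypotheses of Lemma 2 can be tested, since the first-order theory of the reals is decidable [15]. If one of them fails, then a witness exists. Otherwise, it suffices to consider trees of degree at most $\Delta$.

Let the *view* of $v$ be the isomorphism class of $T_v$ truncated at depth $\max D-1$. There are finitely many views. By assigning each occurrence to its top node, we see that $f$ is an affine function of the vector counting the views in $T$.

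The view of a node is determined by its label and the views of its children. Thus, these vectors form the Parikh image of a context-free language, which is an effectively semilinear set [13]. Finally, an affine function is negative somewhere on a linear set if and only if it is negative at the base vector or decreases along a period. □

The last two paragraphs of the proof apply to every $D$. Hence, the problem is always decidable on trees of a given bounded degree.

## 4 Simulating a Counter Machine with Two Sizes

In this section, we fix $p,q\in D$ with $3\le p<q$ and $q\ge5$.

A *two-counter machine* has finitely many states and transitions. A transition has a source state, a target state, a vector $\delta\in\mathbb Z^2$ and a set $Z\subseteq\{1,2\}$. It changes the counters $x\in\mathbb N^2$ to $x+\delta$, provided that $x+\delta\ge0$ and $x_i=0$ for $i\in Z$. We fix a machine for which it is undecidable, given $n$, whether the halting state is reachable from the initial state with counters $(n,0)$ [12].

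Let $\Sigma$ consist of the transitions and five further labels $\mathit{start}$, $\mathit{halt}$, $1$, $2$ and $\circ$. The label $\mathit{start}$ has no source, has the initial state as its target, and has $\delta=(n,0)$ and $Z=\{1,2\}$. The label $\mathit{halt}$ has the halting state as its source.

A node $v$ is *active* if it is labeled by $\mathit{start}$ or a transition. A child of an active node $v$ is a *successor* if the source of its label is the target of the label of $v$. Let $m$ be the number of successors of $v$. Let $x_i$ be the number of children of $v$ labeled $i$, and let $z_i$ be the total number of children labeled $i$ of its successors. Using the $\delta$ and $Z$ of the label of $v$, we define
$$pen(v)=(m-1)^2+\sum_{i=1}^2(z_i-x_i-\delta_i)^2+\sum_{i\in Z}x_i .$$
We set $g(v)=pen(v)-1$ if $v$ is labeled $\mathit{start}$, $g(v)=pen(v)$ for the other active nodes, and $g(v)=0$ otherwise.

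**Lemma 3.** *If the machine halts, then some tree satisfies $\sum_vg(v)=-1$. Otherwise, $\sum_{v\in U}g(v)\ge0$ for every set $U$ of nodes that is closed under taking descendants.*

*Proof.* Write a halting run as a path from $\mathit{start}$ to $\mathit{halt}$, and attach the counter values as leaves. Then, all penalties vanish.

Suppose that the machine does not halt. From each $\mathit{start}$ node in $U$, follow the unique successor as long as the penalty is zero. Reaching $\mathit{halt}$ would give a halting run, so we reach an active node with $pen\ge1$. Since $\mathit{start}$ is never a successor, different $\mathit{start}$ nodes lead to different such nodes. □

**Theorem 2.** *If $D$ contains $p<q$ with $p\ge3$ and $q\ge5$, then $\mathrm{Neg}(D)$ is undecidable. This holds for one fixed alphabet and $b=0$, even under the promise that $f$ is either nonnegative or unbounded below.*

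*Proof.* First, we expand $g(v)$ by means of $y^2=y+2\binom y2$. It becomes a sum of *terms*. Each term is an occurrence with top node $v$, together with an integer coefficient determined by its labels. These occurrences are:

- paths with at most three nodes;
- forks with at most four nodes;
- $(2,1)$-grams without a stem;
- $(2,2)$-grams without a stem, whose coefficients are nonnegative.

No term contains the label $\circ$.

A *site* is either a single node, or the pair of leaves of an occurrence of a $(1,1)$-, $(2,1)$- or $(2,2)$-gram. Its *anchor* is the node itself or the branch, respectively. Every term belongs to the site formed by its leaves. Let $\kappa$ be the sum of the coefficients of all terms belonging to a site, over all $v$. Let $C$ bound the sum of their absolute values, and let $H=5C+2$.

Next, we define the weights. A $p$-gram has weight $H$ if it is a path or a fork whose anchor is not labeled $\circ$, and weight $0$ otherwise. Consider a $q$-gram whose leaves form a site. Since $q\ge5$, it contains all terms of this site, and so it determines $\kappa$. We give it the weight $\kappa-H$ if it is a path or a fork whose anchor is not labeled $\circ$, and the weight $\kappa$ otherwise. All other weights are $0$.

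A site extends to at most one occurrence of each size. With $t=q-4$, its total contribution to $f$ depends on the depth of its anchor as follows.

| site | contributes $\kappa$ at depths | contributes $H$, unless the anchor is labeled $\circ$, at depths |
|---|---|---|
| node | $\ge t+3$ | $p-1,\dots,t+2$ |
| $(1,1)$ | $\ge t+1$ | $p-3,\dots,t$ |
| $(2,1)$ | $\ge t$ | none |
| $(2,2)$ | $\ge t-1$ | none |

In all other cases, it contributes $0$. Both ranges in the last column are nonempty, because $p<q$.

Suppose that the machine halts. Take a path of $q$ nodes labeled $\circ$, and attach $k$ copies of the tree of Lemma 3 to its lowest node. Sites anchored on the path have $\kappa=0$ and contribute $0$, and all others contribute $\kappa$. Hence, $f=\sum_vg(v)=-k$.

Suppose that the machine does not halt, and let $T$ be any tree. We use the following notation.

- $N_1$ is the number of nodes at depth $t+2$ that are not labeled $\circ$.
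- $N_2$ is the number of $(1,1)$-sites whose anchor has depth $t$ and is not labeled $\circ$.
- $W$ is the set of active nodes at depth $t$ or $t+1$ with a descendant counted by $N_1$. Note that $|W|\le2N_1$.
- $U$ is the set of nodes at depth at least $t+2$.

We compare $f(T)$ with $G=\sum_{v\in U\cup W}g(v)$ site by site.

A $(2,2)$-site anchored at depth $t-1$ contributes $\kappa\ge0$ to $f$ and nothing to $G$. Consider any other site in the $\kappa$-column. All its terms have top nodes $v$ at depth at least $t$. If $v\notin U$, then the term contains a node at depth $t+2$, and so $v\in W$. Hence, the site contributes exactly $\kappa$ to $G$ as well.

The remaining sites contribute at least $H(N_1+N_2)$ to $f$. Those that have a term in $G$ are of three kinds:

- nodes at depth $t+2$, at most $N_1$ in number;
- $(1,1)$-sites anchored at depth $t$, at most $N_2$ in number;
- members of $W$, and children of members of $W$ at depth $t$.

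A node with $k$ children anchors $\binom k2\ge k-1$ sites of shape $(1,1)$. Thus, the third kind has at most $2|W|+N_2$ members. It follows that
$$f(T)-G\ \ge\ H(N_1+N_2)-C(5N_1+2N_2)\ \ge\ 2N_1\ \ge\ |W|.$$
Since $g\ge-1$, Lemma 3 gives $f(T)\ge\sum_{v\in U}g(v)\ge0$. □

Every finite set $D$ satisfies the hypothesis of exactly one of Theorems 1 and 2. Hence, we obtain the dichotomy.

**Corollary 1.** *$\mathrm{Neg}(D)$ is undecidable if and only if $D$ contains $p<q$ with $p\ge3$ and $q\ge5$.*

## 5 Computing the Minimum on Trees of Bounded Depth

In this section, $D$ is arbitrary and all trees have depth at most $h$. We denote by $C$ various positive constants that are computable from $f$ and $h$.

We show that a large tree on which $f$ is small can be rearranged so that it contains a small removable part, along whose copies $f$ is affine. The use of such directions of zero curvature is classical in quadratic programming [3,4]. Splitting into zero-sum families level by level is familiar from block-structured integer programming [5]. Here, however, neither linear constraints nor bounds on the vectors are given, and we have to derive both from $f$.

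The *type* of a node is the word of labels on the path from the root to it. Let $\Theta$ be the set of possible types, and let $d=|\Theta|$. The vector $X_v\in\mathbb N^\Theta$ counts the proper descendants of $v$ by type. After doubling $f$, we can write
$$f(T)=b+\sum_{v\in T}\bigl(Q_v(X_v)+a_v\bigr), \tag{4}$$
where the quadratic form $Q_v$ has a symmetric integer matrix, and $Q_v$ and $a_v$ depend only on the type of $v$.

To see this, let $\varphi_i(\theta,\theta')$ be the total weight of the occurrences with two given leaves of types $\theta,\theta'$ whose branch has depth $i$. We set it to $0$ if this is impossible or $i=-1$. For $v$ at depth $i$, let $Q_v$ have the matrix $\varphi_i-\varphi_{i-1}$. By telescoping, every unordered pair of incomparable nodes receives twice its weight. The paths, and the contributions of equal or comparable pairs, depend only on the type of the lowest node involved. We absorb them in $a_v$.

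**Definition 3.** A *load* on a tree assigns to every node $v$ a real vector $x_v\ge0$, supported on the types that properly extend the type of $v$, such that $x_v\ge\sum_cx_c$ over the children $c$ of $v$. We set
$$E(x)=\sum_vQ_v(x_v),\qquad B_v(x)=\sum_{u\in T_v}Q_u(x_u).$$
We say that $f$ is *copositive* if $E(x)\ge0$ for every load on every tree.

**Lemma 4.** *It is decidable whether $f$ is copositive. If it is not, then $f$ is unbounded below.*

*Proof.* Let $E(x)<0$. We process the nodes from the top. At a node $v$, we delete the subtrees of the children $c$ with $B_c\ge0$. The other children have $x_c\ne0$, so
$$\Bigl\{\lambda\ge0\ \Big|\ \sum_c\lambda_cx_c=\sum_cx_c\Bigr\}$$
is a polytope containing $(1,\dots,1)$. The concave function $\sum_c\lambda_c^2B_c$ is minimized at a vertex, which has at most $d$ nonzero coordinates. We multiply the load on $T_c$ by $\lambda_c$, and delete $T_c$ if $\lambda_c=0$. This does not increase $E$. Hence, it suffices to test the finitely many trees of degree at most $d$, which is possible by [15].

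Suppose again that $E(x)<0$. By continuity and homogeneity, we may assume that every $y_v=x_v-\sum_cx_c$ is integral and positive on all types properly extending that of $v$. Then, $y_v$ counts the nodes of a forest that can be attached to $v$: take one node of each such type, and add the others as leaves. Attaching $t$ copies of every forest gives the value $t^2E(x)+O(t)$. □

From now on, we assume that $f$ is copositive. Let $f_0$ be its value on a fixed one-node tree, and let $T$ be a tree with $n$ nodes and $f(T)\le f_0$. The vectors $X_v$ form a load, and (4) gives $E:=E(X)\le Cn$. We write $B_v=B_v(X)$.

For each node, we call a child *exceptional* if it is among the $d$ children with the most negative values $B_c<0$. If there are fewer such children, all of them are exceptional, and ties are broken arbitrarily. All other nodes, including the root, are *heads*. The *cluster* of a head consists of the head and the nodes reached from it through exceptional children. The clusters partition $T$, and each has at most $C$ nodes.

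For a node $u$ of a cluster $K$, let $y_u=X_u-\sum_cX_c$, where $c$ ranges over the children of $u$ in $K$. We set $Y_K=(y_u)_{u\in K}$ and
$$R_K(y)=\sum_{u\in K}Q_u\Bigl(\sum_{u'\in K\cap T_u}y_{u'}\Bigr),\qquad\text{so that}\qquad R_K(Y_K)=\sum_{u\in K}Q_u(X_u).$$
By numbering the nodes of $K$ and padding with zeros, we regard every $Y_K$ as a vector of one common dimension $e\le C$.

**Lemma 5.** *For every cluster $K$, there are integer matrices $A_K$ and $A'_K$, with entries of absolute value at most $C$, such that $R_K(y)=\langle A_Ky,A'_Ky\rangle$ for all $y$. Moreover, with $s_K=A_KY_K$ and $\omega_K=1+|s_K|$,*
$$\sum_K\omega_K^{4/3}\le Cn .$$

*Proof.* First, we show that
$$\sum_{v:\ \text{head}}|B_v|\le Cn. \tag{5}$$
The root has $B_v=E$. Fix a depth $i\ge1$. Setting the load to zero on every $T_v$ with $v$ at depth $i$ and $B_v>0$ leaves a load. Hence, these values $B_v$ sum to at most $E$.

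For a node at depth $i-1$, list its children with $B_c<0$ so that the numbers $\beta_j=|B_c|$ are nonincreasing. Form as many consecutive blocks of $d+1$ children as possible. In each block, there is a relation $\sum\alpha_cX_c=0$ with $\max|\alpha_c|=1$. After changing its sign if necessary, $\sum\alpha_cB_c\le0$.

Multiplying the load on $T_c$ by $1+\alpha_c$ leaves a load. It changes $E$ by $2\sum\alpha_cB_c+\sum\alpha_c^2B_c$, which is at most $-\beta_{l(d+1)}$ for the $l$-th block. We can do this for all blocks at depth $i$ at once, so these numbers $\beta_{l(d+1)}$ sum to at most $E$. Since $\sum_{j>d}\beta_j\le(d+1)\sum_l\beta_{l(d+1)}$, we obtain (5).

Next, let $K$ have head $v$. The number $R_K(Y_K)$ is $B_v$ minus the sum of $B_c$ over the heads $c$ whose parent is in $K$. Thus, $\sum_K|R_K(Y_K)|\le Cn$.

Let $m_K=\max\{-R_K(y)\mid0\le y\le Y_K\}$. For all heads $v$ at one depth, replace the load on $K$ by the one defined by a maximizer $y$, and set it to zero on $T_v\setminus K$. The result is a load, so $\sum m_K\le E+\sum|B_v|$ over these heads. Hence, the numbers
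$$\rho_K=|T_v|+|R_K(Y_K)|+m_K$$
sum to at most $Cn$.

Finally, we fix $K$ and omit the subscript. Let $M$ be the matrix of $R$, let $G=MY$, and let $\mathbf e_j$ be the $j$-th unit vector. For $\tau=Y_j/\sqrt\rho$, we have $\tau\le Y_j$ and $\tau^2\le\rho$. Therefore,
$$-\rho\le R(Y-\tau\mathbf e_j)=R(Y)-2\tau G_j+\tau^2M_{jj}\le C\rho-2\tau G_j ,$$
and so $Y_jG_j\le C\rho^{3/2}$. Since $\sum_jY_jG_j=R(Y)\ge-\rho$, also $|Y_jG_j|\le C\rho^{3/2}$. Hence, $\min(Y_j,|G_j|)\le C\rho^{3/4}$.

Let the $j$-th rows of $A$ and $A'$ be $\mathbf e_j$ and the $j$-th row of $M$. We give $\mathbf e_j$ to $A$ if $Y_j\le|G_j|$, and to $A'$ otherwise. Then, $R(y)=\langle Ay,A'y\rangle$ and $\omega^{4/3}\le C\rho$. □

The clusters themselves form a tree of depth at most $h$. We give $K$ a *tag*, which records:

- its numbered shape, with the types of its nodes;
- the number of the node of the parent cluster from which it hangs;
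- $A_K$, $A'_K$ and $s_K$.

The *history* of $K$ is the sequence of tags from the root cluster to $K$. Below, we move, delete and copy subtrees of the cluster tree, always preserving histories. Each result again describes an ordinary tree of depth at most $h$.

Let $J$ be $K$ or an ancestor of $K$. The nodes of $K$ contribute a vector $y(J,K)$ to $Y_J$, and this vector is determined by the histories. We set
$$z(J,K)=A_Jy(J,K)\quad(J\ne K),\qquad z(J,J)=A_Jy(J,J)-s_J.$$
Then, $|z(J,K)|\le C\omega_K$. We set $z(J,K)=0$ for all other pairs.

A cluster tree is *consistent* if $\sum_Kz(J,K)=0$, that is, $A_JY_J=s_J$, for every $J$. The cluster tree of $T$ is consistent. In a consistent tree, $R_J(Y_J)=\langle s_J,A'_JY_J\rangle$ is linear in $Y_J$. Hence,
$$f=b+\sum_K\gamma(K),\quad\text{where }\gamma(K)\text{ depends only on the history of }K. \tag{6}$$

To find a part that can be removed consistently, we need a lemma on zero sums.

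**Lemma 6.** *Given $e$, $C$ and a computable function $k:\mathbb Q_{>0}\to\mathbb N$, we can compute an integer $k^*$ with the following property. Consider a nonempty finite family of items, each with an integer weight $\omega\ge1$ and a vector $z\in\mathbb Z^e$ with $|z|\le C\omega$. Let $W$ be the total weight. Suppose that the vectors sum to zero, and that for every $\eta$ the items heavier than $k(\eta)$ have total weight at most $\eta W$.*

*Then, there are distinct vectors $u_1,\dots,u_l$, with $l\ge1$, and integers $1\le n_i\le k^*$ such that $\sum n_iu_i=0$, and each $u_i$ is the vector of at least $W/k^*$ items of weight at most $k^*$.*

*Proof.* Let $\eta_0=1/4$ and $k_{-1}=1$. Given $\eta_j$, we set
$$k_j=\max(k_{j-1},k(\eta_j)),\qquad V_j=\{u\in\mathbb Z^e\mid|u|\le Ck_j\},\qquad\delta_j=\frac{\eta_j}{k_j|V_j|}.$$
By Cramer's rule, we can compute $\Gamma_j$ such that every vector $s$ in the span of a subset of $V_j$ is a combination of that subset with coefficients of absolute value at most $\Gamma_j|s|$. We choose a positive rational $\eta_{j+1}\le\eta_j$ with $2C\eta_{j+1}\Gamma_j<\delta_j$.

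Let $U_j$ be the set of vectors taken by at least $\delta_jW$ items of weight at most $k_j$. An item is *$j$-good* if its weight is at most $k_j$ and its vector is in $U_j$. The other items have total weight at most $\eta_jW+|V_j|\delta_jWk_j=2\eta_jW$. Thus, $\emptyset\ne U_0\subseteq U_1\subseteq\cdots$. For some $j\le e$, the sets $U_j$ and $U_{j+1}$ have the same span.

Let $m_u$ count the $(j+1)$-good items with vector $u$, and let $s=\sum m_uu$. Since all vectors sum to zero, $|s|\le2C\eta_{j+1}W$. Hence, $s=\sum_{u\in U_j}c_uu$ with $|c_u|<\delta_jW\le m_u$. Subtracting the two expressions for $s$, we obtain a vanishing combination of $U_{j+1}$ with positive coefficients.

Such a combination can be chosen integral. Since $V_{e+1}$ has finitely many subsets, we can compute a bound on the coefficients needed. We take $k^*$ to be at least this bound, $k_{e+1}$ and $1/\delta_{e+1}$. □

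For a nonempty set $Z$ of clusters, we call $\omega(Z)=\sum_{K\in Z}\omega_K$ its *weight* and $\sum_{K\in Z}\omega_K^{4/3}/\omega(Z)$ its *density*. For a function $N$, we say that $Z$ is *$N$-tame* if, for every integer $\Lambda\ge1$, density at most $\Lambda$ implies $\omega(Z)\le N(\Lambda)$. The density of a disjoint union is the weighted average of the densities of its parts. Thus, Markov's inequality gives the following.

(∗) If a set of weight $W$ and density at most $\Lambda$ is partitioned into $N$-tame parts, then the parts heavier than $N(\lceil\Lambda/\eta\rceil)$ have total weight at most $\eta W$.

**Definition 4.** A *decomposition* at a cluster $J$ partitions the subtree of $J$ into a *base* $L$ containing $J$ and nonempty *bundles*. Every bundle $Z$ is closed under taking descendants, and satisfies $\sum_{K\in Z}z(J',K)=0$ for all $J'\in L$.

Thus, the base is a tree with root $J$, and a bundle consists of whole subtrees hanging from the base.

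**Lemma 7.** *There is a computable function $N$, depending only on $f$ and $h$, with the following property. After moving subtrees in a way that preserves histories and consistency, the root cluster has a decomposition whose base and bundles are all $N$-tame.*

*Proof.* We construct decompositions level by level, from the bottom. Suppose that all children of $J$ have decompositions into $N'$-tame parts. We may assume that $N'(\Lambda)\ge\Lambda^3$, so that $\{J\}$ is also $N'$-tame.

Among the children whose bases are isomorphic as tagged trees, we choose one *representative*. We move the bundles of the others to its base along the isomorphisms. This preserves histories. It also preserves consistency, because a bundle contributes zero to every cluster of the base that it leaves or joins.

The subtree of $J$ is now partitioned into $N'$-tame *items*. The *fixed* items are $\{J\}$ and the bases of the representatives. The *free* items are the other bases and the old bundles. Every free item is now closed under taking descendants. We give an item $Z$ the vector $\sum_{K\in Z}z(J,K)$, whose norm is at most $C\omega(Z)$. By consistency, these vectors sum to zero.

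As long as possible, we remove an inclusion-minimal nonempty family of free items with sum zero, and declare its union to be a new bundle. The union of the remaining items is the new base.

This is a decomposition at $J$. Indeed, a new bundle has sum zero at $J$ by construction. At a cluster in the base of a representative, every free item has sum zero. Below a cluster in a remaining free item, there is no member of any other item.

It remains to prove tameness. Let $\mathcal F$ be the family of items forming a new bundle or the new base. Let its union have weight $W$ and density at most $\Lambda$. Its vectors sum to zero. By (∗), Lemma 6 applies with $k(\eta)=N'(\lceil\Lambda/\eta\rceil)$, and gives $k^*$ and $u_1,\dots,u_l$.

The bases of the representatives are pairwise non-isomorphic, and there are finitely many tagged trees of weight at most $k^*$. Hence, we can compute a bound $t^*$ on the number of fixed items of weight at most $k^*$.

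Suppose that $W>k^*(k^*+t^*)$. Then, each $u_i$ is the vector of more than $k^*$ free items of $\mathcal F$. So $\mathcal F$ has a proper nonempty subfamily of free items with sum zero. For a bundle, this contradicts minimality. For the base, it contradicts the termination of the process.

Hence, all new parts are tame for the computable function $\Lambda\mapsto k^*(k^*+t^*)$. After at most $h+1$ levels, we reach the root. □

A *pump* is a tree $S_1$ with a nonempty set $Z$ of non-root nodes, closed under taking descendants, such that $f(S_t)$ is an affine function of $t\in\mathbb N$ with negative slope. Here, $S_t$ is obtained by replacing each maximal subtree in $Z$ by $t$ copies. Since $f(S_t)$ is always a polynomial of degree at most two, we can recognize a pump from $t=0,1,2$.

**Theorem 3.** *Given $\Sigma$, $D$, $h$ and a $D$-classifier $f$, we can compute the infimum of $f$, in $\mathbb Z\cup\{-\infty\}$, over the trees of depth at most $h$.*

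*Proof.* By Lemma 4, we may assume that $f$ is copositive. We compute $n_0$ such that, for every tree $T$ with $f(T)\le f_0$ and $n>n_0$ nodes, one of the following holds:

- (a) a tree $T'$ with fewer nodes satisfies $f(T')\le f(T)$;
- (b) there is a pump with at most $n_0$ nodes.

This suffices. If such a pump exists, then the infimum is $-\infty$. Otherwise, the infimum is attained on a tree with at most $n_0$ nodes.

We rearrange $T$ by Lemma 7. This changes neither $n$ nor, by (6), the value of $f$. The total weight $W$ of the clusters is at least $n/C$. By Lemma 5, their density is therefore at most a computable integer $\Lambda$.

By (∗), the parts of weight at most $N(2\Lambda)$ have total weight at least $W/2$. For $n$ above a computable bound, there are at least two such parts. One of them is a bundle $Z$, and it has at most $C\,N(2\Lambda)$ nodes.

Let $T^{(t)}$ be the rearranged tree with $t$ copies of $Z$ in place of $Z$. It is consistent, so (6) gives
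$$f(T^{(t)})=f(T^{(0)})+t\gamma,\qquad\gamma=\sum_{K\in Z}\gamma(K).$$
If $\gamma\ge0$, then $T^{(0)}$ satisfies (a).

Suppose that $\gamma<0$. Let $S_0$ be the tree of the nodes outside $Z$ that have a descendant in $Z$, and let $S_t$ be $S_0$ with $t$ copies of $Z$. Then, $S_1$ has at most $(h+1)C\,N(2\Lambda)$ nodes.

For $v\in S_0$, let $x_v$ count by type the nodes of $Z$ below $v$. Let $x'_v$ count the nodes of $T^{(0)}\setminus S_0$ below $v$. Both $x$ and $x'$ are loads on $S_0$. Writing $Q_v(\cdot,\cdot)$ for the associated bilinear form, we obtain from (4) that
$$t\gamma=f(T^{(t)})-f(T^{(0)})=f(S_t)-f(S_0)+2t\sum_{v\in S_0}Q_v(x_v,x'_v).$$
The coefficient of $t^2$ on the right is $E(x)$, so $E(x)=0$. Since $E(x+\varepsilon x')\ge0$ for all $\varepsilon>0$, the last sum is nonnegative. Hence, $f(S_t)$ is affine with slope at most $\gamma<0$, and (b) holds. □

The proof uses only the form (4). For $h=1$, this form includes every integer quadratic polynomial on $\mathbb N^\Sigma$, up to a factor of two. Finally, we show that one more leaf is too many. The reduction is in the style of [7].

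**Proposition 2.** *Suppose that all trees with at most three leaves and at most five nodes are admitted as features, and that the alphabet is part of the input. Then, the existence of a witness of depth at most two is undecidable.*

*Proof.* It is undecidable whether a system of equations of the forms $x_i=1$, $x_i+x_j=x_k$ and $x_ix_j=x_k$ is solvable over $\mathbb N$ [11]. We use one label for each variable, one for each product equation, and two further labels $\ast$ and $\bullet$.

Let $v$ be labeled $\ast$, and let $x_i$ be the number of its children with the label of the $i$-th variable. For each linear equation, we take the square of the difference of its sides. For an equation $x_ix_j=x_k$, let $c_1,\dots,c_m$ be the children of $v$ with its label, and let $c_r$ have $y_r$ children labeled $\bullet$. We take
$$(m-x_i)^2+\sum_{r=1}^m(y_r-x_j)^2+\Bigl(\sum_{r=1}^my_r-x_k\Bigr)^2 .$$
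Let $pen(v)$ be the sum of all these expressions. It can vanish if and only if the system is solvable, and then it vanishes at the root of a tree of depth at most two.

The function $f=\sum_v(pen(v)-1)$, summed over the nodes labeled $\ast$, is a linear combination of admitted features. Only the terms $mx_j^2$ need three leaves. Thus, $f$ has a witness of depth at most two if and only if the system is solvable. □

## 6 Conclusion

We have determined when the existence of a negatively classified tree can be decided for sums of bifoliate tree kernels. It is decidable for a single size, and it is undecidable exactly when two sizes $p<q$ with $p\ge3$ and $q\ge5$ are present. Bounding the depth restores decidability for all sizes, even with unbounded degree. This fails for three leaves when the alphabet is part of the input.

Two questions remain open. The first is the complexity of the decidable cases, since the bound in Theorem 3 grows very quickly with $h$. The second is the smallest alphabet for which Theorem 2 holds, and in particular whether it holds for unlabeled trees.
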